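# One Long Delay Determines the Delay-Independent Stability Margin of LPV Systems up to an Explicit Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long a state delay must be before a stability test at that delay is informative about all constant delays. We consider discrete-time linear parameter-varying (LPV) systems with $n$ states and $l$ constant delays, whose matrices vary arbitrarily in a compact set. The stability margin is the largest factor up to which all system matrices can be scaled without loss of stability. For every $p\ge 3n$, the margin at the single delay vector $(p,p^2,\dots,p^l)$ is shown to exceed the delay-independent margin by a factor of at most $\exp(14(n+l\log p)/p)$. This factor does not depend on the matrices or on the number of vertices. Two-vertex examples limit the accuracy of every other choice of test delays. As a result, for fixed $l$ and $n\ge\max\{9(l+1),\log(1/\varepsilon)\}$, delays of order $(n/\varepsilon)^l$ are necessary and sufficient for relative accuracy $\varepsilon\le 1$. For time-invariant systems with one delay $p$, the worst logarithmic error over all dimensions is instead $(2+o(1))\log p/p$.

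***Keywords:*** linear parameter-varying systems; state delays; delay-independent stability; input-to-state stability; event-triggered control

## 1 Introduction

Lyapunov–Krasovskii designs for LPV systems often produce linear matrix inequalities (LMIs) in which the delays do not appear. An example is the decrease condition in the event-triggered predictive controller of Zhong, Lu, Zhang and Bao [1], which treats polytopic plants with several constant state delays. Conditions of this kind address all delays at once, but they are only sufficient. Exact analysis is possible at one fixed delay, by augmenting the state. This raises the question of whether one fixed delay can stand in for all the others, and how long it has to be.

For time-invariant systems, delay-independent stability has been studied through frequency sweeping [2] and LMI hierarchies [3]. The Hale–Silkowski criterion [4, Chapter 9] shows that a difference equation stable at rationally independent real delays is stable at all delays. Yanchuk, Wolfrum, Pereira and Turaev [5] relate stability of a delay differential equation at all delays to stability at hierarchically large ones.

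The closest work for varying coefficients is that of Chitour, Mazanti and Sigalotti [6]. They extend the Hale–Silkowski criterion to arbitrary switching, and show that stability depends only on the rational relations among the delays. These results leave our question open for two reasons: 1) integer delays are always rationally dependent on the sampling period, and changing a delay changes the relations; 2) a limit of large delays gives no error bound at a prescribed delay. For delay-free switched systems, the limit formula of Berger and Wang [7] has a quantitative counterpart in Bochi's inequalities [8], whose constants depend only on the dimension. We know of no such inequality that compares different delays.

The contributions are as follows.

- The margin at one explicit delay vector is shown to determine the delay-independent margin, with an error depending only on $n$, $l$ and $p$ (Theorem 1). Passing this single test gives input-to-state stability (ISS) at every constant delay vector, with a common disturbance gain.
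- A lower bound on the error is proved for every delay vector when $n\ge9(l+1)$ (Theorem 2). It identifies the order of the shortest adequate test delay when also $n\ge\log(1/\varepsilon)$ (Corollary 1).
- For one delay, the linear growth with $n$ is shown to be caused by parameter variation. Time-invariant plants obey a dimension-free bound with sharp leading constant $2$ (Theorem 3).

Section 2 introduces the model and the questions. Section 3 proves the upper bound. Section 4 constructs the worst-case examples.

*Notation:* $\mathbb N=\{0,1,\dots\}$, and $\log$ is the natural logarithm. For $\nu\in\mathbb N^{l+1}$, $|\nu|=\nu_0+\dots+\nu_l$. The unit vectors of $\mathbb Z^{l+1}$ are $\mathbf e_0,\dots,\mathbf e_l$. The spectral radius is $r(\cdot)$. For a polynomial $\pi$, $\|\pi\|_1$ is the sum of the moduli of its coefficients. We set $1/0=\infty$.

## 2 Preliminaries and Problem Formulations

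### 2.1 LPV system dynamics with state delays

Let $\tau=(\tau_1,\dots,\tau_l)$ be integers with $1\le\tau_1<\dots<\tau_l$. Put $h_0=1$ and $h_\rho=\tau_\rho+1$. We consider

$$x_k=c\sum_{\rho=0}^{l}A_\rho(k)\,x_{k-h_\rho}+w_k,\qquad k\ge1. \tag{1}$$

Here $x_k\in\mathbb R^n$, and $w$ is a bounded disturbance. The *signal* $A(k)=[A_0(k),\dots,A_l(k)]$ is an arbitrary sequence in a nonempty compact set $\mathcal D\subset(\mathbb R^{n\times n})^{l+1}$. The constant $c\ge0$ is a scaling factor, and $c=1$ is the actual plant. Write $\|x\|_0=\max_{-\tau_l\le j\le0}\|x_j\|$.

**Definition 1.** System (1) is *stable at* $(c,\tau)$ if there are $M>0$ and $\lambda\in(0,1)$ such that $\|x_k\|\le M\lambda^k\|x\|_0$ for $w=0$, all signals and all initial histories. The *margin at* $\tau$ and the *delay-independent margin* are

$$\kappa(\tau)=\sup\{\bar c:\ (1)\text{ is stable at }(c,\tau)\text{ for all }c\in[0,\bar c]\},\qquad \kappa_*=\inf_\tau\kappa(\tau).$$

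**Remark 1.** With fixed gains and a fixed triggering matrix $\Phi$, the closed loop of [1] is covered by (1) while its convex hull description of the saturation is valid. Indeed, the internal variable $\beta_k\ge0$ and the sampling error $e_k$ satisfy

$$\|e_k\|_\Phi^2+\beta_{k+1}=\theta\|x_k\|_\Phi^2+\mu\beta_k .$$

Hence $(\Phi^{1/2}e_k,\sqrt{\beta_{k+1}})$ is the image of $(\sqrt\theta\,\Phi^{1/2}x_k,\sqrt{\mu\beta_k})$ under an orthogonal matrix. Treating this matrix as one more varying parameter gives (1) for the state $(x_k,\sqrt{\beta_k})$, with a compact $\mathcal D$ that does not depend on the delays. This model over-approximates the loop, and we do not treat online re-optimization.

We use the following maximum principle.

**Lemma 1** (Vesentini [9]). *If $W$ is a holomorphic function of one complex variable with values in a complex Banach algebra, then $\log r(W(\cdot))$ is subharmonic. In particular, on a closed disc in its domain, $r(W(\cdot))$ is bounded by its maximum on the boundary.*

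### 2.2 Lattice representation

On $\ell^\infty(\mathbb Z^{l+1};\mathbb R^n)$, define the shifts $(S_\rho X)(\nu)=X(\nu-\mathbf e_\rho)$. A *field* is any map $\mathbf A:\mathbb Z^{l+1}\to\mathcal D$. Its *field operator* is

$$(\mathbf TX)(\nu)=\sum_{\rho=0}^l\mathbf A_\rho(\nu)X(\nu-\mathbf e_\rho).$$

Let $g_m=\sup\|\mathbf T_1\cdots\mathbf T_m\|$ over all field operators, with $g_0=1$. This sequence is submultiplicative. Thus $g=\lim g_m^{1/m}$ exists, and it does not depend on the norm of $\mathbb R^n$. If some $c\mathbf T$ has a nonzero fixed point, then $cg\ge1$.

The next lemma is the easy half of the comparison. It is a form of the path expansion in [6].

**Lemma 2.** *If $cg<1$, then for every $\tau$ and every signal,*

$$\|x_k\|\le c\,g_1\|x\|_0\sum_{m\ge k/h_l-1}c^mg_m+\|w\|_\infty\sum_{m\ge0}c^mg_m,\qquad k\ge1. \tag{2}$$

*Consequently $\kappa_*\ge1/g$.*

*Proof.* Extend the signal to $\mathbb Z$, and let $(T_Av)_k=\sum_\rho A_\rho(k)v_{k-h_\rho}$. The isometry $v\mapsto(v_{h\cdot\nu})_\nu$ intertwines $T_A$ with the operator of the field $A(h\cdot\nu)$. Hence $\|T_A^m\|\le g_m$.

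Replace the initial history by zero, and move its contribution into a forcing term $f$. This term is supported in $[1,h_l]$, and $\|f\|_\infty\le cg_1\|x\|_0$. With $w_k=0$ for $k\le0$, iteration gives $x_k=\sum_m c^m(T_A^m(f+w))_k$. Since $(T_A^mf)_k=0$ for $k>(m+1)h_l$, estimate (2) follows. Its first sum decays exponentially in $k$. ∎

### 2.3 Problem formulations

Define the worst-case error of testing at $\tau$ by

$$E_n(\tau)=\sup_{\mathcal D}\ \log\frac{\kappa(\tau)}{\kappa_*},$$

where $\mathcal D$ ranges over the compact sets in dimension $n$ with $\kappa_*<\infty$. We ask three questions.

1. Can $E_n(\tau)$ be made small, although no bound is imposed on the matrices or on the number of vertices?
2. How large must $\tau_l$ be to achieve $E_n(\tau)\le\varepsilon$?
3. How much of the error is due to parameter variation?

They are treated in Sections 3, 4.1 and 4.2, respectively.

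## 3 Single-Delay Test Design

Fix an integer $p\ge2$, and take the test delays

$$\tau^{(p)}=(p,p^2,\dots,p^l).$$

For $\nu\in\mathbb N^{l+1}$ we then have $h\cdot\nu=|\nu|+\sum_{\rho\ge1}\nu_\rho p^\rho$. Reading digits in base $p$, as in Kronecker substitution, gives

$$h\cdot\nu\equiv|\nu|\pmod p,\qquad \nu\mapsto h\cdot\nu\ \text{ is injective on }\{|\nu|<p\}. \tag{3}$$

To treat all signals together, let $\mathscr X$ be the Banach space of bounded families $x(A,k)\in\mathbb C^n$, indexed by $A\in\mathcal D^{\mathbb N}$ and $k\in\mathbb N$. Define

$$(T_\rho x)(A,k)=A_\rho(k)\,x(A,k-h_\rho),\qquad T=\sum_{\rho=0}^lT_\rho,$$

where $x(A,k)=0$ for $k<0$. We first bound $r(T)$ in terms of the margin, and then bound $g$ in terms of $r(T)$.

### 3.1 Upper bound of the spectral radius

The margin involves only real scalings, so it excludes only a ray from the spectrum of $T$. A symmetry of the test delays turns this ray into $p$ rays.

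**Lemma 3.** *If (1) is stable at $(c,\tau^{(p)})$ for all $c\in[0,1]$, then $r(T)^p\le4\mathrm e\,(p^l+1)^2$.*

*Proof.* Put

$$T(z)=\sum_\rho z^{h_\rho}T_\rho=zQ(z^p),\qquad Q(u)=T_0+\sum_{\rho=1}^lu^{p^{\rho-1}}T_\rho .$$

Let $0<c\le1$ and $|z|\le1$. The equation $x=cT(z)x+v$ has the unique solution $x_k=\sum_{j\le k}z^{k-j}G_c(k,j)v_j$, where $G_c$ is the impulse response of (1). This response decays exponentially, uniformly over signals. Therefore $I-cT(z)$ is invertible, and the spectrum of $T(z)$ avoids $[1,\infty)$.

If $\zeta^p=1$, then $T(\zeta z)=\zeta T(z)$. So the spectrum of $T(z)$ avoids every ray $\zeta[1,\infty)$. It follows that the spectrum of $uQ(u)^p$ avoids $[1,\infty)$ for $|u|\le1$.

The Koebe map $v\mapsto4v/(1+v)^2$ sends the open unit disc conformally onto $\mathbb C\setminus[1,\infty)$. Let $\varphi$ be its inverse, and define $W(u)=\varphi(uQ(u)^p)$ by the holomorphic functional calculus. Then $W$ is holomorphic in the disc, $W(0)=0$, and $r(W(u))<1$. Lemma 1 applied to $W(u)/u$ gives $r(W(u))\le|u|$. By the spectral mapping theorem,

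$$r(Q(u))^p\le\frac4{(1-|u|)^2},\qquad0<|u|<1 .$$

Let $t=p^l/(p^l+1)$. Applying Lemma 1 to the polynomial $v^{p^{l-1}}Q(1/v)$ on $|v|\le1/t$ yields

$$r(T)^p=r(Q(1))^p\le t^{-p^l}\frac4{(1-t)^2}\le4\mathrm e\,(p^l+1)^2 .\qquad∎$$

### 3.2 Products of field operators

Fix any $A^\circ\in\mathcal D$, and let $\mathbf T^\circ$ be the operator of the constant field $A^\circ$. Define

$$a_m=\sup\|(\mathbf T_1-\mathbf T^\circ)\mathbf T_2\cdots\mathbf T_m\|,\qquad m\ge1,$$

where the supremum is over all field operators.

**Lemma 4.** *If $r(T)<1$, there is a norm on $\mathbb R^n$ for which $a_m\le2p^l$ for all $1\le m<p$.*

*Proof.* For a field $\mathbf A$ and $\nu\in\mathbb N^{l+1}$ with $|\nu|=m$, let

$$G_{\mathbf A}(\nu)=\sum\mathbf A_{\rho_m}(\xi^m)\cdots\mathbf A_{\rho_1}(\xi^1).$$

The sum runs over the paths with $\xi^0=0$, $\xi^i=\xi^{i-1}+\mathbf e_{\rho_i}$ and $\xi^m=\nu$. A *block* is a matrix $G_{\mathbf A}(\nu)-G_{\mathbf A'}(\nu)$ with $1\le|\nu|<p$, where $\mathbf A'$ is obtained from $\mathbf A$ by replacing its value at $\nu$ with $A^\circ$.

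For $m<p$, every nonzero matrix entry of $(\mathbf T_1-\mathbf T^\circ)\mathbf T_2\cdots\mathbf T_m$ is a block. To see this, translate the starting site to $0$. The different factors are then evaluated on different levels $|\xi|=i$, so their fields can be merged into one. Each row has at most $p^l$ nonzero matrix entries. It therefore suffices to find a norm in which every block has norm at most $2$.

Take blocks $B_1,\dots,B_J$ with data $(\mathbf A^i,\nu^i)$. Put $M=\sum_i|\nu^i|$, $k_0=0$ and $k_i=k_{i-1}+h\cdot\nu^i$. Define a signal by

$$A(k_{i-1}+h\cdot\xi)=\mathbf A^i(\xi)\qquad(0\le\xi\le\nu^i,\ \xi\ne0),$$

and by $A^\circ$ elsewhere. This is consistent by (3). For $U\subset\{1,\dots,J\}$, let $A^U$ be this signal with its values at the times $k_i$, $i\in U$, replaced by $A^\circ$. Let $N_U$ be the matrix entry of $T^M$ from time $0$ to time $k_J$ under $A^U$. We claim that

$$B_J\cdots B_1=\sum_U(-1)^{|U|}N_U. \tag{4}$$

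The entry $N_U$ is a sum over the $M$-step paths from $0$ to $k_J$ with steps $h_\rho$. A path that misses some $k_i$ cancels in the alternating sum. Any other path splits into $J$ segments. Their vectors of step counts $\tilde\nu^i$ satisfy $h\cdot\tilde\nu^i=h\cdot\nu^i$.

By (3), $|\tilde\nu^i|\equiv|\nu^i|\pmod p$. Since $|\nu^i|<p$, this implies $|\tilde\nu^i|\ge|\nu^i|$. Both sides sum to $M$, so equality holds for every $i$. Injectivity in (3) now gives $\tilde\nu^i=\nu^i$. The surviving sum therefore factors into the $J$ blocks, which proves (4).

Hence $\|B_J\cdots B_1\|\le2^J\sup_M\|T^M\|$, and the supremum is finite. Following Rota and Strang [10], define

$$\|x\|_*=\sup_{J\ge0}\ \sup_{B_1,\dots,B_J}2^{-J}\|B_J\cdots B_1x\|.$$

This is a norm in which every block has norm at most $2$. ∎

Lemma 4 does not control long runs of $\mathbf T^\circ$. The next lemma shortens them, at a cost that does not depend on the norm.

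**Lemma 5.** *Let $r(T)<1$ and $p\ge3n$. Put $b=\lfloor p/(3n)\rfloor$ and $q=nb$. There are real scalar polynomials $\pi_0,\dots,\pi_{n-1}$ in $S=(S_0,\dots,S_l)$ such that*

$$(\mathbf T^\circ)^{2q}=\sum_{i=0}^{n-1}\pi_i(S)(\mathbf T^\circ)^{ib},\qquad\sum_{i=0}^{n-1}\|\pi_i\|_1\le\tfrac14\,8^np^l .$$

*Proof.* Let $Y(z_0,\dots,z_l)=(\sum_\rho A^\circ_\rho z_\rho)^b$. Let $\sum_{i<n}\pi_it^i$ be the remainder of $t^{2n}$ modulo the characteristic polynomial of $Y$. The Cayley–Hamilton theorem gives the stated identity. Each $\pi_i$ is homogeneous of degree $(2n-i)b<p$, so it has at most $p^l$ monomials.

Substitute $z_\rho=z^{h_\rho}$ with $|z|=1$. Applying $T^m$ to the sequences $z^{-k}v$ under the constant signal $A^\circ$ shows that $\|(\sum_\rho A_\rho^\circ z^{h_\rho})^m\|\le\|T^m\|$. So the eigenvalues $\lambda_1,\dots,\lambda_n$ of $Y$ lie in the unit disc.

In Newton's form, the remainder is $\sum_{j<n}\Delta_j\prod_{i\le j}(t-\lambda_i)$, where $\Delta_j$ is the divided difference of $t^{2n}$ at $\lambda_1,\dots,\lambda_{j+1}$. It is a sum of $\binom{2n}j$ monomials in these eigenvalues. Therefore

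$$\sum_{i<n}|\pi_i(z^{h_0},\dots,z^{h_l})|\le\sum_{j<n}\binom{2n}j2^j\le2^{2n-1}2^{n-1}=\tfrac14\,8^n .$$

By (3), the substitution merges no monomials of $\pi_i$. Each coefficient of $\pi_i$ is thus a Fourier coefficient of $\pi_i(z^{h_0},\dots,z^{h_l})$, and is bounded by the mean modulus of that function. Summing over the monomials and over $i$ completes the proof. ∎

### 3.3 The single-delay test

**Theorem 1.** *Let $\mathcal D$ be any nonempty compact set, let $p\ge3n$, and put $\eta_p=14(n+l\log p)/p$. Then*

$$\frac1g=\kappa_*\le\kappa(\tau^{(p)})\le\mathrm e^{\eta_p}\kappa_* .$$

*In particular, if $\kappa(\tau^{(p)})>\mathrm e^{\eta_p}$, then the plant with $c=1$ satisfies the ISS estimate (2) at every constant delay vector.*

*Proof.* The proof has two steps.

*Step 1 (Lattice growth).* Let $\Gamma=\frac14 8^np^{l+1}$. We show that

$$g\le\Gamma^{1/q}\,r(T). \tag{5}$$

Both sides scale linearly with $\mathcal D$. It is therefore enough to assume $r(T)<1$ and prove $g\le\Gamma^{1/q}$. Use the norm of Lemma 4. Telescoping and Lemma 5 give

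$$\mathbf T_1\cdots\mathbf T_{2q}=\sum_{i<n}\pi_i(S)(\mathbf T^\circ)^{ib}+\sum_{j=0}^{2q-1}(\mathbf T^\circ)^j(\mathbf T_{j+1}-\mathbf T^\circ)\mathbf T_{j+2}\cdots\mathbf T_{2q}. \tag{6}$$

Shifts are isometries, and moving a shift past a field operator only translates the field. For $M\ge3q$, apply (6) to the factors in positions $q+1,\dots,3q$ of a product defining $a_M$. This gives

$$a_M\le\sum_{i<n}\|\pi_i\|_1\,a_{M-2q+ib}+\sum_{j=0}^{2q-1}a_{q+j}\,a_{M-q-j}.$$

Here $q+j<3q\le p$, so $a_{q+j}\le2p^l$. The other indices lie in $[1,M-q]$. Since $p\ge3$ and $8^n\ge8$, we have $p^l(\frac148^n+4q)\le\Gamma$. Hence

$$a_M\le\Gamma\max_{1\le m\le M-q}a_m,$$

and induction gives $a_M\le C_1\Gamma^{M/q}$ for some constant $C_1$.

Next apply (6) to the first $2q$ factors of a product defining $g_M$. Since $\sum_i\|\pi_i\|_1\le\Gamma/3$, we obtain

$$g_M\le\frac\Gamma3\max_{m\le M-q}g_m+\sum_{j=0}^{2q-1}g_j\,a_{M-j}\le\frac\Gamma3\max_{m\le M-q}g_m+C_2\Gamma^{M/q}.$$

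A second induction gives $g_M\le C_3\Gamma^{M/q}$ for a sufficiently large $C_3\ge\frac32C_2$. This proves (5).

*Step 2 (Comparison of the margins).* Let $0<c<\kappa(\tau^{(p)})$. Lemma 3 applied to $c\mathcal D$ gives $(c\,r(T))^p\le16\mathrm e\,p^{2l}$. Since $q\ge p/6$, inequality (5) yields

$$(cg)^p\le16\mathrm e\,p^{2l}\,\Gamma^6\le8^{6n}p^{8l+6}\le\mathrm e^{14(n+l\log p)} .$$

Together with Lemma 2, this gives

$$1/g\le\kappa_*\le\kappa(\tau^{(p)})\le\mathrm e^{\eta_p}/g .$$

Letting $p\to\infty$ shows that $\kappa_*=1/g$. Finally, $\kappa(\tau^{(p)})>\mathrm e^{\eta_p}$ implies $g<1$, so Lemma 2 applies with $c=1$. ∎

**Remark 2.** For $l=1$, every delay $p\ge3n$ is a test delay. The margin therefore converges to its infimum as the delay grows, with a relative error that is uniform over all plants of a given dimension.

## 4 Worst-Case Examples

### 4.1 A two-vertex plant resonant with the test delays

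Every integer delay vector admits two different combinations of delays with the same total length. We build a plant that reads the varying parameter along both combinations and feeds back the difference. The difference vanishes at the test delays, but not on the lattice. Low-pass filters make this cancellation approximate, and allow it to be realized with few states.

**Theorem 2.** *There is a constant $\gamma_l>0$, depending only on $l$, such that for $n\ge9(l+1)$ and every delay vector $\tau$,*

$$E_n(\tau)\ge\gamma_l\,n\,\tau_l^{-1/l}.$$

*If $n\ge72(l+1)\tau_l^{1/l}$, then $E_n(\tau)=\infty$. Polytopes with two vertices suffice in both statements.*

*Proof.* The proof has four steps.

*Step 1 (Resonance).* Let $N=\lfloor((l+1)h_l)^{1/l}\rfloor$, so that $1\le N\le4\tau_l^{1/l}$. On $\{0,\dots,N\}^{l+1}$, the map $\nu\mapsto h\cdot\nu$ takes at most $N(l+1)h_l+1<(N+1)^{l+1}$ values. Hence there is a nonzero integer vector $d$ with $h\cdot d=0$ and $|d_\rho|\le N$.

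Divide $d$ by the greatest common divisor of its entries, and change its sign if necessary. We may then assume that some entry $d_{\rho_0}$ is positive and odd. The positive and negative parts $d^\pm$ satisfy $h\cdot d^+=h\cdot d^-$.

Put $s=\lfloor n/(9(l+1))\rfloor\ge n/(18(l+1))$. We first assume that $N>s$.

*Step 2 (The plant).* Set

$$R=2(l+1),\quad C=50R\,3^R,\quad\vartheta=1-\frac s{CN},\quad\delta=\Big(\frac{2\mathrm e}C\Big)^s,\quad K=\frac1{8R\delta}.$$

Let $L(z)=\big((1-\vartheta)/(1-\vartheta z)\big)^s$. Let $f_j$ be the Taylor polynomial of $z^j$ at $z=1$ of order $s-1$. For $|z|\le1$ and $j\le N$,

$$|L(z)|\le1,\qquad|z^j-f_j(z)|\le\Big(\frac{\mathrm eN}s\Big)^s|1-z|^s,\qquad|1-z|\le2|1-\vartheta z| .$$

Thus $|L(z)(z^j-f_j(z))|\le\delta$. For $m=2j+i\le N$ with $i\in\{0,1\}$, define

$$\Psi_m(z)=z^{1+i}L(z^2)f_j(z^2).$$

Then

$$|\Psi_m(z)-z^{m+1}L(z^2)|\le\delta\qquad(|z|\le1). \tag{7}$$

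The function $\Psi_m(z)/z$ has denominator $(1-\vartheta z^2)^s$ and a numerator of degree less than $2s$. So $\Psi_m(z)=v^\top(I-zV)^{-1}v'z$, where $V$ is a companion matrix of size $2s$ with eigenvalues $\pm\sqrt\vartheta$.

Let $Z_\rho$ denote $c$ times the delay by $h_\rho$ steps. The filter $\Psi_m(Z_\rho)$ is realized by $\xi_k=c(V\xi_{k-h_\rho}+v'u_{k-h_\rho})$, with output $v^\top\xi_k$. Put $P_\pm=\prod_\rho\Psi_{d^\pm_\rho}(Z_\rho)$, and close the scalar loop

$$y=\mathcal Ly,\qquad\mathcal L=K\big(P_+\,\alpha Z_{\rho_0}P_--P_-\,\alpha Z_{\rho_0}P_+\big), \tag{8}$$

where $\alpha(k)\in[-1,1]$ is the varying parameter. Each factor $\alpha Z_{\rho_0}$ needs one state. Thus (8) has the form (1), its matrices are affine in $\alpha$, and it has $8(l+1)s+2\le n$ states. Any remaining states are given zero dynamics.

*Step 3 (Stability at $\tau$).* Let $c\le1$. If each $\Psi_m(z)$ is replaced by $z^{m+1}L(z^2)$, the two branches of (8) become equal, because $h\cdot d^+=h\cdot d^-$. Each branch contains $R$ filters. By (7), the replacement changes a branch by at most $(1+\delta)^R-1\le2R\delta$ in the $\ell^2$ operator norm. Hence $\|\mathcal L\|\le4R\delta K=\frac12$ for every $\alpha$.

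The filters are internally stable. The small-gain theorem therefore bounds $\sum_{j>k}\|x_j\|^2$ by a constant times $\sum_{k-h_l<j\le k}\|x_j\|^2$, uniformly in $k$ and $\alpha$. So the tail sums decay geometrically, and $\kappa(\tau)\ge1$.

*Step 4 (A fixed point on the lattice).* Now take $Z_\rho=cS_\rho$ and the field $\alpha(\nu)=(-1)^{\nu_{\rho_0}}$. Multiplication by $\alpha$ anticommutes with $Z_{\rho_0}$ and commutes with the other $Z_\rho$. As functions of $Z_{\rho_0}$, $P_+$ is even and $P_-$ is odd. Therefore $\mathcal L=2K\alpha Z_{\rho_0}P_+P_-$. Since $Z_{\rho_0}P_+P_-$ is even in $Z_{\rho_0}$,

$$\mathcal L(1+\alpha)=\psi(c)(1+\alpha),\qquad\psi(c)=2Kc\prod_\rho\Psi_{d^+_\rho}(c)\,\Psi_{d^-_\rho}(c).$$

We have $C>100$ and $L(\vartheta)\ge2^{-s}$. Bernoulli's inequality gives $\vartheta^N\ge(1-1/C)^s$. Hence

$$\Psi_m(\sqrt\vartheta)\ge0.99\,(0.495^s-0.055^s)\ge3^{-s},$$

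and so

$$\psi(\sqrt\vartheta)\ge K3^{-Rs}=\frac1{8R}\Big(\frac{25R}{\mathrm e}\Big)^s>1 .$$

Since $\psi(0)=0$, there is a $c<\sqrt\vartheta$ with $\psi(c)=1$. The function $y=1+\alpha$ and its bounded filter states form a nonzero fixed point of $c\mathbf T$. By Theorem 1,

$$\kappa_*=1/g\le\sqrt\vartheta\le\exp\Big(-\frac s{2CN}\Big).$$

This proves the bound with $\gamma_l=1/(72RC)$ when $N>s$.

If $N\le s$, use the same plant with $\vartheta=0$ and $K=1$. Then $\Psi_m(z)=z^{m+1}$ exactly. At the delays $\tau$ we have $\mathcal L=0$ for every $c$, so the state vanishes after a fixed number of steps and $\kappa(\tau)=\infty$. On the lattice, $\psi(0)=0$ and $\psi(1)=2$, so $\kappa_*<1$. Thus $E_n(\tau)=\infty$. This case includes $n\ge72(l+1)\tau_l^{1/l}$. ∎

**Corollary 1.** *Fix $l$. Let $0<\varepsilon\le1$ and $n\ge\max\{9(l+1),\log(1/\varepsilon)\}$. The least $\tau_l$ among delay vectors with $E_n(\tau)\le\varepsilon$ lies between two positive multiples of $(n/\varepsilon)^l$, with constants depending only on $l$.*

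*Proof.* Theorem 2 forces $\tau_l\ge(\gamma_ln/\varepsilon)^l$. Conversely, take $p=\lceil Bn/\varepsilon\rceil$ with $B\ge3$. Then $\log p\le(2+\log(2B))\,n$, so

$$\eta_p\le14\varepsilon\,\frac{1+l(2+\log(2B))}B .$$

For $B$ large in terms of $l$, this is at most $\varepsilon$. Theorem 1 then gives $E_n(\tau^{(p)})\le\varepsilon$. ∎

### 4.2 Time-invariant plants

Let $E^{\mathrm{LTI}}(p)$ be the supremum of $\log(\kappa(p)/\kappa_*)$ over one-point sets $\mathcal D$ of any dimension, with $l=1$ and $\kappa_*<\infty$.

**Theorem 3.** *For $p\ge2$, we have $E^{\mathrm{LTI}}(p)\le\log(4\mathrm e(p+1)^2)/p$. Moreover,*

$$E^{\mathrm{LTI}}(p)=(2+o(1))\frac{\log p}p\qquad(p\to\infty).$$

*Proof.* For $l=1$, the map $\nu\mapsto h\cdot\nu$ is injective on each level $|\nu|=m$. So each of the $m+1$ coefficients of $(A_0S_0+A_1S_1)^m$ is a matrix entry of $T^m$. Hence $g_m\le(m+1)\|T^m\|$ and $g\le r(T)$. The upper bound follows from $\kappa_*=1/g$ and Lemma 3, applied to $c\mathcal D$ with $c<\kappa(p)$.

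For the lower bound, fix $0<\sigma<2$. Put $\bar h=p+1$ and $t=\bar h^{-\sigma/\bar h}$, and define

$$\phi_0(u)=3^{1/\bar h}(1+tu)^{-2/\bar h}.$$

For large $p$ we have $t\ge3/4$, and two properties hold.

1. For $|u|\le1$, the value $u\phi_0(u)^{\bar h}=\frac3{4t}\cdot\frac{4tu}{(1+tu)^2}$ avoids $[1,\infty)$.
2. We have $t\phi_0(-t)>1$. Indeed, $1-t^2\le4(\log\bar h)/\bar h$, so $(t\phi_0(-t))^{\bar h}\ge3\bar h^{2-\sigma}/(16\log^2\bar h)>1$.

By uniform convergence on the closed disc, both properties persist for a real Taylor polynomial $\phi$ of $\phi_0$ of sufficiently high degree $J$.

Consider the plant $y=Z_0\phi(Z_1)y$, with states $y,Z_1y,\dots,Z_1^Jy$. At delay $p$, it is stable if $1-cz\phi(cz^{\bar h})$ has no zero with $|z|\le1$. For $0<c\le1$, such a zero would give $u\phi(u)^{\bar h}=c^{-p}\ge1$ at $u=cz^{\bar h}$. This contradicts property 1, so $\kappa(p)\ge1$.

By property 2, $c\phi(-c)=1$ for some $c\in(0,t)$. Then $y(\nu)=(-1)^{\nu_1}$ gives a nonzero fixed point of $c\mathbf T$. Hence $\kappa_*\le t$, and $E^{\mathrm{LTI}}(p)\ge\sigma(\log\bar h)/\bar h$ for large $p$. Since $\sigma<2$ was arbitrary, the result follows. ∎

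For one delay $p$, the results are summarized below.

| Class of plants | Worst value of $\log(\kappa(p)/\kappa_*)$ |
|---|---|
| Time-invariant, all dimensions | $(2+o(1))\log p/p$ |
| LPV, $\max\{18,\log p\}\le n\le p/3$ | of order $n/p$ |
| LPV, $n\ge144p$ | $\infty$ |

The constants in Theorems 1 and 2 have not been optimized. For one delay and fixed $n\ge18$, the bounds place the LPV error between the orders $1/p$ and $\log p/p$. We do not determine whether the logarithm is needed in that regime.
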